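# The Dynamic and Stochastic Knapsack Problem with Many Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objects with independent, identically distributed weights and rewards arrive over $T$ periods. The distribution is known. Each object must be rejected or placed at once in one of $m$ knapsacks, and $m$ may grow with $T$.

First, suppose that the knapsacks are identical, the reward per knapsack is bounded, and the reward given the weight has a Lipschitz quantile function starting at zero. Then the regret is $O(T^{1/3}\log^{2/3}T)$ for every weight distribution. The exponent $1/3$ is optimal in the worst case over distributions.

Second, suppose that the weight given the reward has a concave distribution that stays a fixed margin away from being uniform over an entire knapsack. Then knapsacks of total capacity $C$, each able to hold any single object, earn a fraction $1-O(\log C/C)$ of the optimal reward of one knapsack of capacity $C$. The constant depends only on the margin, the order is sharp, and neither condition can be dropped. For a fixed distribution of this kind, with scarce capacity proportional to $T$, the regret is $O(\log T)$ regardless of the number of knapsacks.

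**Keywords:** sequential stochastic resource allocation, multiple knapsack problem, regret, capacity pooling

## 1 Introduction

Models of on-line admission usually describe capacity by one number. In practice capacity often comes in many separate units, and a request cannot be divided among them. The decision maker must then choose both whether to accept a request and where to put it. The dynamic program has one coordinate for each unit, so its dimension grows with the size of the operation.

This paper studies the resulting problem, which has the following features:

a. There are $m$ knapsacks, and $m$ is unrestricted.

b. The weight and reward of an object are random and are revealed on arrival.

c. Rejections and placements are immediate and permanent.

d. Performance is the expected reward collected by a known deadline.

Two applications illustrate the model.

1. *Loading a fleet.* A carrier accepts shipments for a departure with many containers. Space left in one container cannot be combined with space left in another.

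2. *Selling broadcast time.* A station accepts advertisements of different lengths and commits each one to a particular break.

Papastavrou, Rajagopalan and Kleywegt (1996) analyzed the case $m=1$, with container loading as their first application; see also Kleywegt and Papastavrou (2001). They found that unequal weights can make the optimal policy non-monotone. They also found a *Consistency Condition*, concavity of the distribution of the weight given the reward, that restores monotonicity.

Later work has concentrated on *regret*, the expected loss relative to a decision maker who sees all arrivals in advance. Lueker (1998) obtained logarithmic regret for one knapsack under regularity assumptions. Arlotto and Xie (2020) and Arlotto, Kuo and Xie (2026) treated equal rewards. Jiang and Zhang (2020) and Zhang (2026) studied random consumption of a fixed set of resources.

A related problem is on-line bin packing, in which every object must be accepted. Decreasing densities can be packed off-line with sublinear waste (Knödel 1981; Loulou 1984). For general distributions, Rhee and Talagrand (1993) obtained on-line regret $O(\sqrt T\log^{3/4}T)$, and Liu and Li (2021) obtained $O(\sqrt T)$ when $T$ is known. When $T$ is unknown, waste of order $\sqrt T$ is unavoidable even for uniform weights (Coffman et al. 2002). Bounded losses are possible for finitely many weights, with constants that depend on the instance (Csirik et al. 2006; Banerjee and Freund 2020). None of these results gives regret below order $\sqrt T$ for general weights when $m$ is proportional to $T$.

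Three cases are analyzed here.

In the first, the weights are arbitrary, the knapsacks are identical, and the rewards satisfy a smoothness condition. If the reward per knapsack is bounded, the worst-case regret has order $T^{1/3}$, up to a factor $\log^{2/3}T$ (Theorems 1 and 2). The distribution in the lower bound depends on $T$.

In the second, the Consistency Condition holds, together with a margin that excludes weights nearly uniform over an entire knapsack. Dividing a capacity $C$ into knapsacks that can each hold any one object then costs only a fraction $O(\log C/C)$ of the optimal reward (Theorem 3). This bound is uniform over horizons, rewards, densities and divisions. Thus the condition that makes one knapsack well behaved also reduces many knapsacks to one.

In the third, a distribution satisfying these two conditions is fixed, and capacity is scarce and proportional to $T$. The regret is then $O(\log T)$ for any number of knapsacks. If the rewards, the weight density and the individual capacities are bounded, the cost of dividing the capacity is exactly of order $\log T$ (Theorem 4).

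Several tools are borrowed. Lemma 1 is a standard exponential martingale bound (compare Freedman 1975). Lemma 2 is the martingale analysis of re-solving (compare Jasin 2014; Arlotto and Xie 2020). Slots placed at quantiles go back to Fernandez de la Vega and Lueker (1981), and Liu and Li (2021) fill reserved slots on-line in geometric phases. One step of Section 5.3 uses a sum of squares in the manner of Csirik et al. (2006), who also allow adaptively chosen distributions of integer weights. Constants have not been optimized, and no claims are made about running time.

Section 2 defines the model, and Section 3 collects general tools. Arbitrary weights are treated in Section 4, concave weight distributions in Section 5, and capacity proportional to the horizon in Section 6. Section 7 concludes.

## 2 Model Description

In each period $t=1,\dots,T$ a pair $(W_t,R_t)$ is observed. The pairs are independent copies of $(W,R)$, whose distribution is known. With probability $p>0$ an object arrives, with weight $0<W\le1$ and reward $R>0$. Otherwise $W=R=0$. Assume $E[R]<\infty$. Statements about densities and concavity refer to arriving objects.

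The knapsacks have capacities $c_1,\dots,c_m\ge1$, with total $C$. A policy either rejects the current object or puts it in a knapsack with enough free capacity. It may randomize, but it does not see future arrivals. Let

- $V$ be the supremum of the expected reward over all policies;
- $H$ be the expected reward of the best loading of the same knapsacks in hindsight;
- $U(c)$ be the optimal on-line expected reward of a single knapsack of capacity $c$.

Clearly $V\le H$ and $V\le U(C)$. The **regret** is $H-V$, and the **splitting loss** is $U(C)-V$.

## 3 General Results

Fix a price $\pi\ge0$. Call a decision an *error* if it rejects an object with $R>\pi W$ or accepts one with $R\le\pi W$. Let $\Omega$ be the total free capacity at the deadline. The accepted weight is $C-\Omega$, so every loading, on-line or not, has expected reward

$$\pi C+T\,E(R-\pi W)^+-\pi E[\Omega]-\sum_{t=1}^T E\big[\,|R_t-\pi W_t|\,;\ \text{error at }t\,\big].\tag{1}$$

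**Lemma 1** *Let $Z_1,Z_2,\dots$ be adapted to a filtration, with $|Z_i|\le M$. Let $E_i$ denote expectation given the $\sigma$-field preceding $Z_i$. For $0<\gamma\le1$ and $x>0$, with probability at least $1-e^{-x}$,*

$$\sum_{i\le n}(Z_i-E_iZ_i)\le\gamma\sum_{i\le n}E_i|Z_i|+Mx/\gamma\qquad\text{for all }n.$$

*If $Z_i\ge0$, each of the following holds for all $n$ with probability at least $1-e^{-x}$:*

$$\sum_{i\le n} Z_i\le2\sum_{i\le n} E_iZ_i+4Mx,\qquad \sum_{i\le n} E_iZ_i\le2\sum_{i\le n} Z_i+4Mx.\tag{2}$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$E_ie^{\gamma Z_i/M}\le\exp\{(\gamma E_iZ_i+\gamma^2E_i|Z_i|)/M\}.$$

Apply the maximal inequality to the resulting nonnegative supermartingale. For (2), use $\pm Z_i$ and $\gamma=1/2$. ∎

The next lemma concerns spending a budget $\beta T$ evenly. Fix $\beta,M>0$ and $0<\kappa\le1/2$. Let $X_t$ be the amount spent in period $t$, and put

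$$\beta_t=\frac{\beta T-X_1-\dots-X_{t-1}}{T-t+1}.$$

A **paced control** stops at the first $t$ with $|\beta_t-\beta|>\kappa\beta$ or $(T-t+1)\beta_t<M$. Before it stops, it spends $X_t\in[0,M]$ with conditional mean $\beta_t$ and earns conditional expected reward $\psi(\beta_t)$. Afterwards it spends nothing and earns $\psi(0)=0$.

**Lemma 2** *Suppose that $T\ge2$ and, for some $\pi,\Gamma\ge0$,*

$$\psi(x)\ge\psi(\beta)+\pi(x-\beta)-\Gamma(x-\beta)^2/\beta\tag{3}$$

*for $x=0$ and for $|x-\beta|\le\kappa\beta$. Then a paced control spends at most $\beta T$. Its expected reward is at least $T\psi(\beta)-K(\pi+\Gamma)\log T$, where $K$ depends only on $M$ and $\kappa$.*

*Proof.* The stopping rule enforces the budget. Let $\tau$ be the stopping time and $n=T-t+1$. Before $\tau$,

$$\beta_{t+1}-\beta_t=(\beta_t-X_t)/(n-1).$$

This increment has conditional mean zero and variance at most $2M\beta/(n-1)^2$. Hence $E[\beta_{t\wedge\tau}]=\beta$ and $E(\beta_{t\wedge\tau}-\beta)^2\le4M\beta/n$.

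If $n\beta\ge2M$, stopping by time $t$ requires $|\beta_\tau-\beta|>\kappa\beta$. Therefore $P(\tau\le t)\le4M/(\kappa^2\beta n)$. This bound is trivial if $n\beta<2M$.

For $x_t=\beta_t1\{t<\tau\}$, these estimates and the Cauchy–Schwarz inequality give $E(x_t-\beta)^2=O(\beta/n)$ and $|E[x_t]-\beta|=O(1/n)$. Substitute in (3) and sum over $t$. ∎

## 4 Arbitrary Weights

In this section every knapsack has capacity 1, and the distribution of the weight is unrestricted.

**Smoothness Condition:** For every $w$, the quantile function $Q_w$ of $R$ given $W=w$ is $L$-Lipschitz on $[0,1]$, and $Q_w(0)=0$.

This holds if the conditional reward is supported on an interval starting at zero and has density at least $1/L$ there.

**Theorem 1** *There is an absolute constant $K$ such that, under the Smoothness Condition, for all $m$ and all $T\ge2$,*

$$H-V\le K\,(L+H/m)\,T^{1/3}(\log T)^{2/3}.$$

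**Theorem 2** *There is a constant $\kappa>0$ such that, for infinitely many $T$, some weight distribution on $[3/8,5/8]$ gives*

$$H-V\ge\kappa T^{1/3}.$$

*Here $p=1$, $m=T/4$, and $R/W$ is uniform on $(0,2)$ and independent of $W$.*

The factor $H/m$ is bounded if $R/W$ is bounded or if $m$ is proportional to $T$. The instances of Theorem 2 have $L\le2$ and $H/m\le2$. Thus the exponent in Theorem 1 cannot be lowered.

The exponent comes from a balance. Controlling the number of accepted objects in each of $J$ weight ranges costs about $J$. The fluctuations inside the ranges require about $\sqrt{T/J}$ spare knapsacks, and the same spare knapsacks serve all ranges.

### 4.1 Proof of Theorem 1

The proof uses the following result of Karmarkar and Karp (1982). Given $n$ items, a *configuration* is a multiset of their sizes with sum at most 1. If a nonnegative combination of configurations with total coefficient at most $m$ covers the items, then the items fit in $m+O(\log^2(n+2))$ unit bins.

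*Slots.* Write $W=G(S)$, where $G$ is nondecreasing, $G(0)=0$, and the *rank* $S$ is uniform on $(0,1)$. At atoms of $W$ the rank is drawn at random. Let $x(s)$ be the probability that the hindsight optimum loads an object of rank $s$, averaged over the periods. Put

$$h_s(q)=\int_0^qQ_{G(s)}(1-y)\,dy,$$

where quantile functions are extended by zero to negative arguments. This is the largest expected reward from accepting an object of rank $s$ with probability $\min(q,1)$. The function $h_s$ is concave, and its derivative is $L$-Lipschitz with values in $[0,L]$. By concavity,

$$H\le T\int_0^1h_s(x(s))\,ds.$$

Let $N(s)=T\int_s^1x(y)\,dy$ and $n=\lfloor N(0)\rfloor$. Put $s_0=1$. For $1\le i\le n$, let $s_i$ be the largest solution of $N(s)=i$, and create slot $i$ with size $G(s_i)$.

In the hindsight loading, replace each object with rank in $(s_i,s_{i-1}]$ by a copy of slot $i$, and delete all other objects. No size increases, and each slot occurs once in expectation. Averaging gives a combination of configurations with total coefficient at most $m$. The slots therefore fit in $m+O(\log^2T)$ knapsacks.

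*Acceptance.* Divide $(0,1)$ into $J=\lceil(T/\log T)^{1/3}\rceil$ equal intervals $I_j$. Put $\nu_j=\int_{I_j}x(s)\,ds$, and reject everything in an interval with $\nu_j=0$. For every other interval run a paced control with $\beta=\nu_j$, $M=2$ and $\kappa=1/2$, as follows.

When an object of rank $s\in I_j$ arrives, let $q=x(s)\beta_t/\nu_j$. Accept the object if its reward is in the top fraction $\min(q,1)$ of its conditional distribution, randomizing at ties. Charge one unit of budget on acceptance. If $q>1$, charge a second unit with probability $q-1$. The charge $X_t$ has conditional mean $\beta_t$, and

$$\psi(b)=\int_{I_j}h_s\big(x(s)b/\nu_j\big)\,ds.$$

Since $\int_{I_j}x^2\le\nu_j$, inequality (3) holds with $\pi,\Gamma\le L$. By Lemma 2, the accepted objects have expected reward at least $H-O(LJ\log T)$.

*Placement.* Fix $s\in I_j$ with $\nu_j>0$, and let $\alpha$ be the fraction of $\nu_j$ lying above $s$. The variables $X_t(1\{S_t>s\}-\alpha)$ have conditional mean zero and conditional absolute mean at most $2/J$. By Lemma 1 with $\gamma=1/J$, their sum is at most

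$$y=2T/J^2+4J\log T=O(J\log T)$$

with probability at least $1-T^{-2}$. No interval exceeds its budget, so at most $N(s)+y$ accepted objects then have rank above $s$. If $\nu_j=0$, this last bound is automatic. With probability at least $1-1/T$, it holds at all of $s_1,\dots,s_n$.

Add $D=\lfloor y\rfloor+1$ empty knapsacks, regarded as slots $0,-1,\dots,1-D$. An object of rank $s$ may use these slots and any slot $i$ with $s_i\ge s$. Give it the free permitted slot of largest index.

Suppose that an object finds no slot. Let $i\ge0$ be the largest index such that all slots up to $i$ are occupied. Neither this object nor the occupants of those slots were permitted a later slot. If $i<n$, there are thus $i+D+1>N(s_{i+1})+y$ accepted objects with rank above $s_{i+1}$. If $i=n$, more than $N(0)$ objects have been accepted. Both are impossible on the event above. Rewards are at most $L$, so the complementary event costs at most $L$ in expectation.

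This policy uses $m'=m+O(J\log T)$ knapsacks. Choose $m$ of them uniformly at random in advance. Simulate the policy, and actually accept only the objects assigned to the chosen knapsacks. This keeps a fraction $m/m'$ of the expected reward, so

$$V\ge H-O(LJ\log T)-\frac{m'-m}{m}H.\qquad∎$$

### 4.2 Proof of Theorem 2

Let $J\ge1$ be an integer, $d=1/(8J)$, $m=MJ^3$ and $T=4m$, where $M$ is a large integer constant. Let $W$ be uniform on the $2J$ values $1/2\pm jd$, $1\le j\le J$. Call these the heavy and light weights of *level* $j$. With $\pi=1$, the first two terms of (1) add up to $3m/2$.

*Hindsight.* Give each level $k=m/J$ knapsacks. Load its $k$ best heavy and $k$ best light objects, or all objects of a weight if there are fewer than $k$.

The number $N$ of objects of a given weight $w$ is binomial with mean $2k$, so $E[1/(N+1)]\le1/(2k)$. Those loaded have expected reward at least

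$$2w\,E\sum_{i=1}^k\Big(1-\frac i{N+1}\Big)\ge2w\,\frac{3k-1}4.$$

Summing over the weights gives $H\ge3m/2-J/2$.

*On-line policies.* Let $D_j$ be the number of heavy objects accepted at level $j$ minus the number of light ones. A knapsack holds at most two objects. Unless it holds a heavy and a light object of the same level, its free capacity is at least $d$. Hence $\Omega\ge(d/2)\sum_j|D_j|$.

Fix $j$. Let $e_t$ be the probability, given the past, of an error on a level-$j$ object in period $t$. Since $|R/W-1|$ is uniform on $(0,1)$, such errors have conditional expected cost at least $(3/8)Je_t^2/2\ge Je_t^2/6$. By (1), the policy falls short of $3m/2$ by at least the sum over the levels of

$$\mathcal L_j=\frac d2E|D_j|+\frac J6\sum_tE[e_t^2].$$

Let $\xi_t$ be $+1$ or $-1$ if a heavy or light object of level $j$, respectively, arrives with $R_t>W_t$. Otherwise let $\xi_t=0$. It has mean zero and variance $1/(2J)$. The increment $\Delta_t$ of $D_j$ equals $\xi_t$ except on a level-$j$ error, when they differ by 1.

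Put $\lambda=1/48$, $n_0=J/d^2=64J^3$ and $n=T-t+1$. Define the martingale $Y_t=\sum_{u\le t}b_u\xi_u$ by

$$b_t=\begin{cases}\lambda J/n&\text{if }n\ge n_0\text{ and }|Y_u|\le d/4\text{ for all }u<t,\\0&\text{otherwise.}\end{cases}$$

Since $b_t\le\lambda d^2$, we have $|Y_T|\le d/2$. Both $E[Y_t^2]$ and $b_t^2$ are at most $\lambda^2J/\max(n,n_0)$. By the maximal inequality, $|Y|$ ever exceeds $d/4$ with probability at most $16\lambda^2<1/2$. The martingale property gives

$$\frac d2E|D_j|\ge E[Y_TD_j]=\sum_tE[Y_t\Delta_t]\ge\sum_tE\Big[\frac{b_t}{2J}-(|Y_{t-1}|+b_t)e_t\Big].$$

Using $Je^2/6-ze\ge-3z^2/(2J)$, we obtain

$$\mathcal L_j\ge\sum_{n=n_0}^T\frac\lambda{4n}-\sum_{n=1}^T\frac{6\lambda^2}{\max(n,n_0)}\ge\frac{\log(M/16)-1}{384}.$$

Choose $M$ so that the right side is at least $3/2$. Then $H-V\ge J=(T/(4M))^{1/3}$. ∎

## 5 Concave Weight Distributions

The capacities $c_i\ge1$ are now arbitrary, and the rewards need only have a finite mean. The first condition below is due to Papastavrou et al. (1996).

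**Consistency Condition:** The conditional distribution of $W$ given $R$ is concave on $(0,\infty)$. Equivalently, it has a nonincreasing density $f(w\mid R)$.

**Margin Condition:** For some $0<\delta\le1/2$, almost surely

$$E[W^2\mid R]\le\tfrac23(1-\delta)\,E[W\mid R].$$

By Khinchine's representation, a nonincreasing density on $(0,1]$ is a mixture of uniform densities on intervals $(0,A)$. Its first two moments are $E[A]/2$ and $E[A^2]/3$. The margin inequality with $\delta=0$ is therefore automatic, with equality only for the uniform distribution on $(0,1)$.

In particular, a consistent distribution has a margin if $W\le1-\delta$. It also has one if weights and rewards are independent and $W$ is not uniform on $(0,1)$.

**Theorem 3** *Under the Consistency and Margin Conditions, for all $T$ and all capacities $c_i\ge1$ with total $C\ge2$,*

$$\Big(1-K\frac{\log C}C\Big)U(C)\le V\le U(C),$$

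*where $K$ depends only on $\delta$.*

**Proposition** *Theorem 3 fails if either condition is removed.*

a. *Under the Margin Condition alone, the relative splitting loss can stay bounded away from zero.*

b. *Under the Consistency Condition alone, it can be at least a constant times $C^{-1/2}$.*

*Proof.* Take unit capacities, unit rewards and $p=1$.

(a) Let $W=0.6$ and $T=2m$. Then $V=m$ and $U(m)=\lfloor5m/3\rfloor$.

(b) Let $W$ be uniform on $(0,1)$ and $T=2m-\lfloor\sqrt m\rfloor$. Write $\Psi(z)=E(Z-z)^+$ for a standard normal $Z$. At most $m$ objects heavier than $1/2$ can be loaded, so the central limit theorem gives

$$T-V\ge(1+o(1))\sqrt{m/2}\;\Psi(\sqrt{1/2}).$$

A single knapsack can accept objects until one fails to fit. By the renewal central limit theorem and uniform integrability,

$$T-U(m)\le(1+o(1))\sqrt{2m/3}\;\Psi(\sqrt{3/2}).$$

The first coefficient of $\sqrt m$ exceeds $0.099$, and the second is below $0.044$. ∎

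To prove Theorem 3, we run the optimal policy of one slightly smaller knapsack and pack whatever it accepts. Its thresholds depend on the history, so the accepted weights are dependent and their scale can change greatly. However, their conditional density is always nonincreasing.

A **$\delta$-stream** is a sequence $(A_i,W_i)$, adapted to a filtration $(\mathcal F_i)$, with the following properties:

- $0\le A_i\le1$ and $E[A_i^2\mid\mathcal F_{i-1}]\le(1-\delta)E[A_i\mid\mathcal F_{i-1}]$.
- Given $\mathcal F_{i-1}$ and $A_i$, the weight $W_i$ is uniform on $(0,A_i)$. The value $A_i=0$ means that there is no object.
- $\sum_iW_i=\infty$ almost surely.

**Lemma 3** *Let bins with sizes in $[1,2)$ be available in a fixed infinite sequence. There are constants $K_1$ and $v_0$, depending only on $\delta$, with the following property. For each $v\ge v_0$, a randomized on-line rule that observes $(A_i,W_i)$ packs any $\delta$-stream until its cumulative weight exceeds $v$. With probability at least $1-v^{-2}$, the bins it opens have total size at most $v+K_1\log v$.*

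### 5.1 Proof of Theorem 3 from Lemma 3

Three facts about a single knapsack are taken from Papastavrou et al. (1996, Lemma 1, Corollary 3 and Theorem 4(i)):

- The optimal remaining reward is nondecreasing in capacity and nonincreasing in time.
- An optimal policy accepts an object when its weight is below a threshold determined by the time, the capacity and the reward.
- Under the Consistency Condition, $U$ is concave.

By increasing $K$ we may assume that $C$ is large. Put $v=C-K_1\log C-2$, and simulate the optimal policy for one knapsack of capacity $v$.

Given the past, this policy accepts when $W\le\theta(R)$ for some function $\theta$. The accepted weight, taken to be zero if nothing is accepted, has density

$$p\,E\big[f(w\mid R)1\{w\le\theta(R)\}\ \big|\ \text{arrival}\big]$$

on $(0,1]$. This density is nonincreasing. The accepted weight is therefore a mixture of uniform variables on intervals $(0,A)$, with $A=0$ allowed. After observing it, draw $A$ from its conditional distribution given that weight and the past.

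Put $\alpha=\frac23(1-\delta)$. As a function of $\theta$, the quantity $E[W(\alpha-W)1\{W\le\theta\}\mid R]$ first increases and then decreases. It is nonnegative at $\theta=0$ and $\theta=1$, hence everywhere. Thus $E[A^2]\le(1-\delta)E[A]$ given the past. Appending fictitious steps with $A=1/2$ after the deadline produces a $\delta$-stream.

Divide knapsack $i$ into $\lfloor c_i\rfloor$ equal bins, and keep one bin in reserve. Apply Lemma 3 to the other bins, followed by fictitious unit bins. Let $\tau$ be the first period in which the rule opens a fictitious bin. The simulated policy accepts weight at most $v$, so $P(\tau\le T)\le v^{-2}$.

In period $\tau$, put the current object in the reserve bin, and reject all later objects. Given the history through $\tau$, the expected reward forgone is at most $U(v)$. By concavity,

$$V\ge(1-v^{-2})U(v)\ge(1-v^{-2})\frac vC\,U(C).\qquad∎$$

### 5.2 The Packing Rule

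Set $a=2^{-14}$, $q=2/a+1$ and $\mu=\lceil8/(a\delta)\rceil$.

A *piece* is a portion of the free capacity of one bin. Pieces may be cut into smaller pieces; this is only bookkeeping. A *slot* is a piece reserved for one object. The next lemma supplies slots at the same rate as large objects need them.

**Lemma 4** *Let $a<A\le1$ and $1\le c<2$. There are a cutoff $b\in[a(1-A)/2,\,a]$ and a random experiment with the following properties. The experiment either does nothing or cuts a bin of size $c$ into at most $q$ slots, with no remainder. The expected number of slots with size in a Borel set $E$ is $|E\cap(b,A)|/A$.*

*Proof.* For every $n\ge2$ there are $n$ uniform variables on $(0,1)$ with constant sum (Gaffke and Rüschendorf 1981). Indeed, combine pairs $(X,1-X)$ with at most one triple $(X,X',3/2-X-X')$, where $X'=X+1/2 \bmod 1$.

Start with $b_0=A$. While $b_i>a$, put $n_i=\lfloor c/b_i\rfloor+1$ and $b_{i+1}=2c/n_i-b_i$. Then

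$$\frac{b_i(1-A)}2\le b_i\,\frac{c-b_i}{c+b_i}\le b_{i+1}<\frac c{n_i}<b_i.$$

The integers $n_i\in[2,q]$ increase strictly, so the process ends. Let $b$ be its last value.

The interval $(b_{i+1},b_i)$ has midpoint $c/n_i$. With probability $(b_i-b_{i+1})/(n_iA)$, cut the bin into $n_i$ slots that are each uniform on this interval. These probabilities sum to at most $1/2$ and give the required expectations. ∎

The rule works in phases. A *phase of size $k$* ends when the weight received during it reaches $k$. It uses a parameter $\ell$, a small constant $\eta$, a large integer $B$ and a large constant $\Lambda$. Put

$$\varepsilon=\Lambda/k,\qquad z_0=\varepsilon\ell,\qquad s_0=32\varepsilon.$$

An object of weight $w$ has *type* $\lceil w/\varepsilon\rceil$, and a slot of size $z$ has type $\lfloor z/\varepsilon\rfloor$. An object fits in a slot of its own type. The excess, at most $2\varepsilon$, is *discarded*, which means that it is never used.

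A *released* piece is set aside until the phase ends. Each phase inherits a stock of *old* pieces from the preceding phase, and begins by discarding those smaller than $z_0$.

**Posting.** A *board* is a collection of unused slots. To post a piece of size $g$ with multiplicity $n$, let $J=\lfloor g/(n\varepsilon)\rfloor$. Look for an integer $j\in[J/3,J/2)$ such that the board has no slot of type $j$ or $J-j$. If there is one, cut the piece into $n$ slots of size $j\varepsilon$ and $n$ slots of size $(J-j)\varepsilon$. Add them to the board and discard the remainder, which is smaller than $n\varepsilon$. If there is no such $j$, the piece is *blocked*.

We always have $g/n\ge14\varepsilon$ below, so there are at least $J/6-1\ge g/(12n\varepsilon)$ candidates $j$. This gives two properties.

**(P1)** The slots cut from the piece have sizes in $[g/(4n),\,g/n]$. A board that always uses multiplicity $n$ holds at most $n$ slots of each type.

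**(P2)** If the piece is blocked, the weights whose types match slots of size at most $g/n$ on the board form a set of measure at least $g/(12n)$.

**Structures.** A phase maintains a *rack* of slots for large objects and a *common board*. It also has *classes* $s=s_0,2s_0,4s_0,\ldots\le a$. Each class has its own board, a queue of pieces, and at most one *working piece*. All of these start empty.

**One step.** Steps with $A=0$ are skipped. Otherwise proceed as follows, using independent randomization.

1. Post untouched old pieces on the common board with multiplicity $\mu$. Post queued pieces on their class boards with multiplicity 3. Continue until every remaining such piece is blocked.

2. If $A\le a$, put $b=A$. Otherwise apply Lemma 4 to the next unopened bin. This defines $b$, and any slots produced join the rack.

3. If $W>b$, the object is *large*. Put it in a rack slot of its type if there is one. Otherwise put it in a new bin and release the rest of that bin.

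4. If $W\le b$, the object is *small*. Its class $s$ is defined by $s\le b<2s$, with $s=s_0$ if $b<s_0$. A fair coin selects the common board or the class board. If that board has a slot of the object's type, use it. Otherwise put the object in the working piece of its class.

5. For each type, release all rack slots in excess of $B$.

A class that needs a working piece takes an untouched old piece of size at least $s/a$ if one exists. Otherwise it opens a new bin. A working piece is *retired* when its free size falls below $3s$. Objects of class $s$ weigh less than $2s$, so they always fit, and a retired piece has size in $[s,3s)$. It is discarded if $s=s_0$ and otherwise joins the class queue.

At the end of the phase, release all remaining pieces and slots. Discard the released pieces smaller than $z_0$. The others form the stock for the next phase.

### 5.3 Analysis of the Rule

A stock is **$k$-sparse** if, for every $z>0$, it has at most $\eta kz$ pieces of size at most $z$. Such a stock has at most $2\eta k$ pieces and total size at most $4\eta k$.

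**Lemma 5** *The constants $\eta,B,\Lambda$ and a constant $K_0$ can be chosen, depending only on $\delta$, so that the following holds. Suppose that $\ell\ge\max(K_0,\log k)$ and $k\ge K_0\ell$, and that a phase of size $k$ starts with a $3k$-sparse stock. With conditional probability at least $1-e^{-\ell}$, it discards at most $K_0(1+\ell^2/k)$ capacity and ends with a $k$-sparse stock.*

*Proof.* The constants are chosen in the order $\eta\le1$, $B$, $\Lambda$, $K_0$. Constants in $O(\cdot)$ depend on $\delta$ but not on these four. Take $K_0$ large enough that $\ell\ge32\mu$, $s_0\le a$ and $z_0\le1$.

Lemma 1 will be applied $O(k)$ times, always with $x=3\ell$. All its conclusions hold together with probability at least $1-O(k)e^{-3\ell}\ge1-e^{-\ell}$. We work on this event. Sums over steps refer to the current phase.

*Step 1: the supply of objects.* The phase receives weight between $k$ and $k+1$, and $W_i$ has mean $A_i/2$ given $A_i$ and the past. By (2), $\sum A_i=O(k)$. In particular, only $O(k)$ steps have $A_i>a$.

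Call a step *good* if $A_i\le1-\delta/2$. Since $A(1-A)\le A1\{\text{good}\}+\delta A/2$, the definition of a stream gives

$$E[A_i1\{\text{good}\}\mid\mathcal F_{i-1}]\ge(\delta/2)E[A_i\mid\mathcal F_{i-1}].$$

By (2), $\sum E[A_i\mid\mathcal F_{i-1}]\ge k-12\ell$. One more application of (2) gives, for large $K_0$,

$$\sum_{\text{good }i}A_i\ge\delta k/5.\tag{4}$$

*Step 2: no old piece remains untouched.* Suppose that an old piece of size $g\ge z_0$ remains untouched throughout the phase. Put $\sigma=g/\mu$, so that $s_0\le\sigma\le a\delta/4$.

In a step with $A_i\le\sigma$, the object is small and its class satisfies $s\le\sigma$. Since $g\ge s/a$, that class never opens a new bin. All such objects are therefore placed inside the old stock, whose total size is at most $12\eta k$. By (2),

$$\sum_{A_i\le\sigma}A_i=O(\eta k+\ell).$$

In a good step with $A_i>\sigma$, the cutoff satisfies $b\ge\sigma$. The piece is blocked. By (P2), given $A_i$ and the past, the object fills a slot of size at most $\sigma$ on the common board with probability at least

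$$\frac{\sigma}{24A_i}\ge\frac{\sigma A_i}{24}.$$

By (P1), such slots come only from old pieces of size at most $4g$. There are at most $12\eta kg$ of these, and each yields $2\mu$ slots. Hence (2) gives

$$\sum_{\text{good }i,\ A_i>\sigma}A_i=O(\eta k+\ell/g)=O(\eta k+k/\Lambda).$$

These two bounds contradict (4) if $\eta$ is small and $\Lambda,K_0$ are large. This fixes $\eta$. Lemma 1 has been used twice for each old piece.

*Step 3: the boards and queues release few pieces.* There are $O(\ell)$ classes. A new bin used as a working piece receives weight at least $1/2$ before it is retired. Counting old pieces as well, the phase has $O(k)$ retirements.

Fix a class $s>s_0$ whose queue is nonempty at the end. Consider the last step in which its queue was empty after posting. A piece was retired in that step, and in every later step some piece in the queue was blocked.

Let $n$ be the number of small objects of class $s$ in those later steps. Let $r$ be the number of retirements of the class from that step on. A working piece receives at least $1/(4a)$ objects before retirement, so $r\le1+4an$.

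Given that it is small, each of the $n$ objects is uniform on $(0,b)$ with $s\le b<2s$. By (P2), it fills a slot on the class board with conditional probability at least

$$\frac12\cdot\frac{s/36}{2s}=\frac1{144}.$$

At most $3s/\varepsilon+6r$ slots are available to these objects in all. Apply (2), started at each of the $O(k)$ retirement times. It gives

$$n/144\le6s/\varepsilon+12+48an+12\ell.$$

Since $48a<1/288$, both $n$ and $r$ are $O(s/\varepsilon+\ell)$.

Thus the queue and board of class $s$ release $O(s/\varepsilon+\ell)$ pieces, with sizes in $[s/12,3s)$. The common board releases $O(z/\varepsilon)$ slots of size at most $z$. There are also $O(\ell)$ working pieces. Sum over the geometrically spaced classes and use $\ell=z_0/\varepsilon$. For $z\ge z_0$, these sources release

$$O(z/\varepsilon)=O(kz/\Lambda)\tag{5}$$

pieces with sizes in $[z_0,z]$. Their pieces smaller than $z_0$ have total size $O(\ell z_0)$.

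*Step 4: the rack and the large objects release few pieces.* Fix $z\le4$ among the values $z_0,2z_0,4z_0,\dots$. Let $\mathcal J$ be the set of types $0\le j\le\lceil1/\varepsilon\rceil$ with $j\varepsilon\le z$ or $j\varepsilon\ge1-z$. Then $|\mathcal J|=O(z/\varepsilon)$. A piece of size at most $z$ released here is either a slot with type in $\mathcal J$, or the remainder left by an object with type in $\mathcal J$.

Consider a step with $A>a$. Let $N_j$ be the number of rack slots of type $j$ before the step. Let $X_j$ be the number added, and let $Y_j$ indicate a large object of type $j$.

The new count $N_j'$ is the point of $[0,B]$ nearest to $N_j+X_j-Y_j$. The number of pieces released on account of type $j$ is $D_j=|N_j+X_j-Y_j-N_j'|$. Consequently

$$(N_j'-B/2)^2\le(N_j+X_j-Y_j-B/2)^2-BD_j.$$

Sum over the steps and over $j\in\mathcal J$. The total of the $D_j$ is at most $B|\mathcal J|/4+\sum_iZ_i$, where in step $i$

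$$Z_i=\sum_{j\in\mathcal J}\Big[\Big(\frac{2N_j}B-1\Big)(X_j-Y_j)+\frac{(X_j-Y_j)^2}B\Big].$$

Condition on the past and on $A_i$. By Lemma 4, $E_iX_j=E_iY_{j+1}$. The sequence $E_iY_j$ is unimodal in $j$ and bounded by $\varepsilon/a$, so $\sum_j|E_iX_j-E_iY_j|\le2\varepsilon/a$. At most $q$ slots are added in a step. Therefore

$$|Z_i|=O(1),\qquad E_i|Z_i|=O(z),\qquad E_iZ_i\le O(\varepsilon+z/B).$$

There are $O(k)$ such steps. Lemma 1 with $\gamma=1/B$ gives $\sum Z_i\le O(k\varepsilon+kz/B+B\ell)$. At most $B|\mathcal J|$ further slots of these types are released at the end. Since $\ell\le z/\varepsilon$, the number of pieces of size at most $z$ from these sources is at most

$$kz\cdot O\Big(\frac1B+\frac1\ell+\frac B\Lambda\Big).\tag{6}$$

Rounding $z$ up extends (6) to all $z\in[z_0,2]$.

Choose $B$, then $\Lambda$, then $K_0$ so large that (5) and (6) total at most $\eta kz$. By Step 2 there are no other released pieces. The new stock is $k$-sparse.

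*Step 5: little capacity is discarded.* The phase has $O(k)$ slots, postings and retirements. Each discards $O(\varepsilon)$, for a total of $O(\Lambda)$. By sparsity, Step 3 and (6), the pieces smaller than $z_0$ discarded at the beginning and end have total size

$$O(kz_0^2+\ell z_0)=O(\Lambda^2\ell^2/k).$$

A final increase of $K_0$ completes the proof. ∎

*Proof of Lemma 3.* Put $\ell=3\log v$, and start with an empty stock. Let $u$ be $v$ minus the weight received so far. While $u\ge2K_0\ell$, run a phase of size $k=u/2$.

Consecutive phase sizes satisfy $k/3\le k'\le k/2$. A $k$-sparse stock is thus $3k'$-sparse, and Lemma 5 applies inductively. There are at most $\log_2v$ phases, so all succeed with probability at least $1-v^{-2}$.

The sizes decrease geometrically and are at least $K_0\ell$. The total capacity discarded is therefore $\sum K_0(1+\ell^2/k)=O(\ell)$, where constants now include $K_0$. The last stock has total size $O(\ell)$ and is discarded too.

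The remaining weight is $O(\ell)$. Pack it in new bins, opening a bin whenever the current object does not fit in the latest one. Any two consecutive bins receive total weight more than 1, so this takes $O(\ell)$ bins. The total size opened is at most $v+O(\log v)$. ∎

## 6 Capacity Proportional to the Horizon

Fix the distribution of $(W,R)$ and a compact interval $I\subset(0,E[W])$. Constants in this section may depend on both, but not on $T$ or on the division of the capacity.

**Theorem 4** *Suppose that the Consistency and Margin Conditions hold, and that $T\to\infty$ with $C/T\in I$.*

(i) *For arbitrary capacities $c_i\ge1$, both $H-V$ and $U(C)-V$ are $O(\log T)$.*

(ii) *If also $R$ is bounded, $W$ has a bounded density, and $1\le c_i\le2$ for all $i$, then $U(C)-V=\Theta(\log T)$.*

Part (i) extends logarithmic regret from one knapsack to any number of them, with no separate nondegeneracy assumption. Part (ii) shows that the order in Theorem 3 is attained by every instance meeting these boundedness assumptions.

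### 6.1 Proof of Part (i)

Let $b(y)=E[W1\{W\le yR\}]$. A change of variable gives

$$b(y)=\int_0^yz\,g(z)\,dz,\qquad g(z)=p\,E[R^2f(zR\mid R)\mid\text{arrival}].$$

By the Consistency Condition, $g$ is nonincreasing. It is positive at every $y$ with $b(y)<E[W]$. Hence $b$ has a locally Lipschitz inverse $y(\cdot)$ on $(0,E[W])$. Define

$$\varphi(\beta)=E[R1\{W\le y(\beta)R\}]=\min_{\pi\ge0}\{\pi\beta+E(R-\pi W)^+\},$$

with $\varphi(0)=0$. The minimum is attained at $\pi=1/y(\beta)$. Thus $\varphi$ is concave, and $\varphi'=1/y$ is positive and locally Lipschitz on $(0,E[W])$.

Put $\beta=C/T$. By (1), both $H$ and $U(C)$ are at most $T\varphi(\beta)$.

Accepting when $W\le y(\beta_t)R$ defines a paced control for one knapsack, with $M=1$ and $\psi=\varphi$. Inequality (3) holds uniformly for $\beta\in I$ if $\kappa$ is small and $\Gamma$ is large. Lemma 2 and Theorem 3 give

$$U(C)=T\varphi(\beta)-O(\log T),\qquad V=T\varphi(\beta)-O(\log T).\qquad∎\tag{7}$$

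### 6.2 Proof of Part (ii)

Take a policy for the $m$ knapsacks with expected reward at least $V-1$. We first show that, for a small constant $\kappa>0$ and $\omega=\kappa\log T$,

$$P(\Omega\le\omega)=O(T^{-3/4}\log T).\tag{8}$$

Let $\pi=\varphi'(\beta)$. Call an object *attractive* if $W\ge\gamma$ and $R-\pi W\ge\gamma$. Choose the constant $\gamma>0$ so that an attractive object arrives with probability at least $4\gamma$ in each period, for all $\beta\in I$.

By (1) and (7), the expected number of attractive objects rejected is $O(\log T)$. Markov's inequality and Chernoff's bound show that, except with probability $O(T^{-3/4}\log T)$, the policy accepts weight at least $\gamma^2n$ in the last $n$ periods for every $T^{3/4}\le n\le T$. Nonintegral numbers of periods are rounded down.

Put $\lambda=\gamma^2/4$. On this event, at least $2\lambda n$ knapsacks receive an object in the last $n$ periods. At most $\lambda n$ receive one in the last $\lambda n$ periods. Thus at least $\lambda n$ knapsacks receive their final object in *block $n$*, the periods with between $\lambda n$ and $n$ periods to go.

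Let $\bar f$ bound the weight density, and put $z=\lambda/(8\bar f)$ and $x=z^2/(2n)$. Call a period in block $n$ *lucky* if the total free capacity is at most $2n$ and the arriving object fits in some knapsack with at most $x$ to spare.

The weights that make a period lucky lie in $(0,z]$ or in one of at most $2n/z$ intervals of length $x$. A period is therefore lucky with conditional probability at most $2\bar fz=\lambda/4$. By Lemma 1, block $n$ has at most $\lambda n/2$ lucky periods, except with probability exponentially small in $n$.

If $\Omega\le\omega$, the total free capacity throughout block $n$ is at most $n+\omega\le2n$. At least $\lambda n/2$ knapsacks then receive their final object in this block and keep more than $x$ free. They contribute at least $\lambda z^2/4$ to $\Omega$.

The blocks $n=T,\lambda T,\lambda^2T,\ldots\ge T^{3/4}$ account for disjoint sets of knapsacks, and their number has order $\log T$. For small $\kappa$, their contributions exceed $\omega$. This proves (8).

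Now let a single knapsack of capacity $C-\omega$ copy the acceptances of this policy until an object fails to fit. This can happen only if $\Omega<\omega$, and the objects lost then weigh at most $\omega+1$ in total.

At most $(\omega+1)\sqrt T$ lost objects weigh more than $T^{-1/2}$. Except with probability exponentially small in $\sqrt T$, only $O(\sqrt T)$ lighter objects arrive at all. Since rewards are bounded, (8) shows that the expected reward lost is $O(T^{-1/4}\log^2T)$. Hence $V\le U(C-\omega)+2$ for large $T$.

Finally, fix $\beta'\in(\max I,E[W])$. Concavity of $U$, and (7) applied also at $\beta'$, give

$$U(C)-U(C-\omega)\ge\omega\,\frac{U(\beta'T)-U(\beta T)}{(\beta'-\beta)T}\ge\omega\,\big(\varphi'(\beta')-o(1)\big).$$

Thus $U(C)-V$ is at least a positive constant times $\log T$. Part (i) gives the matching upper bound. ∎

## 7 Concluding Remarks

When the number of knapsacks grows with the horizon, smooth rewards no longer guarantee logarithmic regret uniformly over weight distributions. For identical knapsacks with bounded reward per knapsack, the worst-case exponent is $1/3$.

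The Consistency Condition, with a margin, removes almost all of the added difficulty. Threshold policies preserve nonincreasing densities, and such densities can be packed on-line with logarithmic waste even when they are chosen adaptively. Acceptance decisions can therefore be taken from the one-dimensional dynamic program, and placement can be handled separately.

Several questions remain. A factor $\log^{2/3}T$ separates Theorems 1 and 2, and Theorem 2 does not provide one fixed distribution with cube-root regret. The dependence of Theorem 3 on the margin, which governs the passage from logarithmic to polynomial loss, has not been determined. It would also be useful to have a simpler packing rule with practical constants, and a version for objects with both weight and volume.
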